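# VECTOR BALANCING-BASED ALGORITHMS AND LOWER BOUNDS FOR THE MINIMUM MAKESPAN HIGH MULTIPLICITY JOBSHOP PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the high multiplicity jobshop with reentrant routes and prescribed initial and final inventories. Masin and Raviv showed that the makespan need not exceed the largest machine load by more than $O_{\max}U_{\max}$. Here $O_{\max}$ is the number of operations in a longest route, and $U_{\max}$ is the largest time a machine needs for one instance of each of its operations. We give a deterministic algorithm, polynomial in the size of its input and output, with additive error at most $61\,O_{\max}\sqrt{\Lambda U_{\max}P_{\max}}$, where $P_{\max}$ is the longest processing time. The parameter $\Lambda$ equals one if the multiplicities on each machine are within a factor of two of one another, and it grows at most logarithmically with their ratio. For non-reentrant routes we obtain the error $O\big(O_{\max}(\Lambda^2U_{\max}P_{\max}^2)^{1/3}\big)$.

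For $\Lambda=1$, both bounds on the excess over the largest load are best possible up to constant factors: the first when $U_{\max}\le O_{\max}^2P_{\max}$, and the second when $U_{\max}\le O_{\max}^{3/2}P_{\max}$. Above these thresholds, still for $\Lambda=1$, we determine the worst-case excess up to a logarithmic factor.

**Keywords:** Jobshop, High multiplicity, Approximations, Discrepancy

## 1. Introduction

**1.1. Background.** The minimum makespan jobshop problem admits no constant factor approximation unless NP has quasi-polynomial Las Vegas algorithms (Mastrolilli and Svensson (2011)). Instances with many short operations are much better behaved, because their optimum is close to the largest machine load, called the *congestion*. For example, Sevast'janov (1994) obtained an additive error of $O(mO_{\max}^3P_{\max})$ on $m$ machines by reordering vectors.

When the jobs fall into few classes, fluid relaxations give errors that do not depend on $m$. This approach was developed by Bertsimas and Gamarnik (1999) and Boudoukh et al. (2001). Bertsimas and Sethuraman (2002) achieved the error $O_{\max}(U_{\max}+2P_{\max})$. The LP Synchronization Algorithm (LPSA) of Masin and Raviv (2014, Theorem 3.3) reduced it to $O_{\max}U_{\max}$ and allowed initial and final inventories. To our knowledge, this is the best previous guarantee in these parameters. Kimbrel and Sviridenko (2008) studied cycle time and flow time in the related cyclic problem with identical jobs. Zheng et al. (2026) proved that the gap to the fluid bound also stays bounded in flexible jobshops with a fixed product mix.

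Another line of work delays parts of jobs at several time scales; see Leighton et al. (1994) and Feige and Scheideler (2002). The closest work to ours in technique is the $O(\log m)$-approximation for flow shops of Ma et al. (2026). They shift blocks of consecutive operations by dyadic amounts, reserve gaps between the blocks, and choose the shifts by vector balancing with geometrically weighted rows. Our algorithm uses the same scheme. Those guarantees are multiplicative, whereas here a bottleneck machine cannot lose any fixed fraction of its capacity. We therefore apply the scheme to a fluid solution and control the cumulative workload of every machine at all times. A related connection between prefix discrepancy and waiting times appears in Bansal et al. (2022).

**1.2. Problem definition and main results.** We use the model $J/multi,s_{r,o},e_{r,o}/C_{\max}$ of Masin and Raviv. Operation $(r,o)$, the $o^{th}$ operation on route $r$, occupies its machine for a rational time $p_{r,o}>0$ without preemption. It takes an item from buffer $(r,o)$ and passes it to the next buffer, if there is one. Buffer $(r,o)$ starts with $s_{r,o}$ items and must end with $e_{r,o}$ items. The *multiplicity* of the operation is therefore

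$$n_{r,o}=\sum_{q\le o}(s_{r,q}-e_{r,q}).$$

We assume that these numbers are nonnegative and not all zero. If $\sigma_i$ is the set of operations of machine $i$, then

$$\hat C=\max_i\sum_{(r,o)\in\sigma_i}n_{r,o}p_{r,o},\qquad U_{\max}=\max_i\sum_{(r,o)\in\sigma_i}p_{r,o}.$$

The optimal makespan $C^*$ is at least the congestion $\hat C$. We need two more parameters.

- $\rho$ is the largest number of operations that one route has on one machine. Routes are *non-reentrant* if $\rho=1$.
- $\Lambda$ is the least integer such that, on every machine, the positive multiplicities can be split into at most $\Lambda$ groups, with any two members of a group within a factor of two.

If $n_{\max}$ and $n_{\min}$ are the extreme positive multiplicities, then $\Lambda\le1+\log_2(n_{\max}/n_{\min})$. Also, $\Lambda\le\max_i|\sigma_i|$, and $\Lambda$ does not change when all multiplicities are scaled by a common factor.

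Our contributions are as follows.

1. We give an algorithm with additive error at most $61\,O_{\max}\sqrt{\Lambda U_{\max}P_{\max}}$ on every instance (Theorem 3.3). The guarantee of LPSA is larger by the factor $\frac1{61}\sqrt{U_{\max}/(\Lambda P_{\max})}$, so ours is the better one once $U_{\max}>61^2\Lambda P_{\max}$.
2. A second version has error $O\big(O_{\max}(\rho\Lambda^2U_{\max}P_{\max}^2)^{1/3}\big)$. It also satisfies a bound that is only logarithmic in $U_{\max}$. This version uses the recent proof of the Komlós conjecture.
3. For $\Lambda=1$, we determine the worst-case value of $C^*-\hat C$ up to a constant factor whenever $U_{\max}\le\rho^{1/2}O_{\max}^{3/2}P_{\max}$, and up to a logarithmic factor otherwise (Corollary 4.3). The lower bounds hold without intermediate inventories and for every sufficiently large common multiplicity.

Section 2 constructs a family of fluid solutions. Section 3 selects one of them and turns it into a schedule. Section 4 proves the lower bounds, and Section 5 lists the remaining questions.

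## 2. A Family of Fluid Solutions

In this section we assign a time window to each operation instance and halve it repeatedly. The windows respect the routes whichever halves are chosen.

In Sections 2 and 3 we write $\mu=O_{\max}$, $U=U_{\max}$ and $P=P_{\max}$. The proofs remain valid if $\mu$, $U$ and $\rho$ are replaced by upper bounds on them.

**Jobs and blocks.** The *instances* of operation $(r,o)$ are the triples $a=(r,o,n)$ with $1\le n\le n_{r,o}$, and we put $p_a=p_{r,o}$. If $o>1$ and $n>s_{r,o}$, the *predecessor* of $a$ is $(r,o-1,n-s_{r,o})$. This instance exists because

$$n_{r,o}\le n_{r,o-1}+s_{r,o}.\tag{1}$$

Every other instance can use an item that is initially in its buffer. Hence a schedule without machine conflicts is feasible if no instance starts before its predecessor ends. The predecessor relation partitions the instances into chains, which we call *jobs*.

Fix an integer $H\ge0$, positive integers $\ell_1,\dots,\ell_H$ and a number $w>0$. An *$h$-block* consists of all instances of one job that have the same value of $\lfloor(o-1)/\ell_h\rfloor$. It has at most $\ell_h$ members. Each $h$-block receives a bit, and $\beta_h(a)\in\{0,1\}$ denotes the bit of the $h$-block that contains $a$.

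**Windows.** Define

$$D_o=(o-1)2^{-H}+\sum_{h=1}^H2^{-h}\left\lfloor\frac{o-1}{\ell_h}\right\rfloor,\qquad B=D_\mu,\qquad T=\hat C+BU.\tag{2}$$

For $a=(r,o,n)$ and $0\le h\le H$, let

$$z_h(a)=n-1+D_o+\sum_{g=1}^h2^{-g}\beta_g(a),\qquad \tau_{r,o}(z)=\frac{Tz}{n_{r,o}+B}+(o-1)w.$$

The *$h$-window* of $a$ is

$$W_h(a)=\big[\tau_{r,o}(z_h(a)),\ \tau_{r,o}(z_h(a)+2^{-h})\big].$$

Thus $W_h(a)$ is the first half of $W_{h-1}(a)$ if $\beta_h(a)=0$, and the second half otherwise. If each instance is processed at a constant rate throughout its $h$-window, then the work done on machine $i$ by time $t$ is

$$F_i^h(t)=\sum_{a\text{ on }i}p_a\,\frac{|W_h(a)\cap(-\infty,t]|}{|W_h(a)|}.$$

**Proposition 2.1.** *For every choice of the bits:*

*(A) every window is contained in $[0,T+(\mu-1)w]$;*

*(B) if $a'$ is the predecessor of $a$, then $W_H(a)$ begins at least $w$ time units after $W_H(a')$ ends;*

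*(C) $F_i^0(t_2)-F_i^0(t_1)\le t_2-t_1$ for every machine $i$ and all $t_1\le t_2$.*

*Proof.* We have $z_h(a)\ge0$ and

$$z_h(a)+2^{-h}\le n+D_o\le n_{r,o}+B,\tag{3}$$

which gives (A).

For (B), let $a=(r,o,n)$. If $a$ and $a'$ lie in the same $h$-block, their $h^{th}$ bits agree. Otherwise $D_o-D_{o-1}$ contains a term $2^{-h}$, which covers a possible decrease of that bit. In addition, $D_o-D_{o-1}$ always contains the term $2^{-H}$ that comes from the first summand in (2). Consequently $z_H(a)\ge y+s_{r,o}$, where $y=z_H(a')+2^{-H}$. By (3), $y\le n_{r,o-1}+B$. Together with (1), this yields

$$\frac{z_H(a)}{n_{r,o}+B}\ge\frac{y+s_{r,o}}{n_{r,o-1}+B+s_{r,o}}\ge\frac{y}{n_{r,o-1}+B}.$$

Hence $\tau_{r,o}(z_H(a))\ge\tau_{r,o-1}(y)+w$.

For (C), the $0$-windows of operation $(r,o)$ have disjoint interiors and length $T/(n_{r,o}+B)$. The slope of $F_i^0$ is therefore at most

$$\sum_{(r,o)\in\sigma_i}\frac{p_{r,o}(n_{r,o}+B)}{T}\le\frac{\hat C+BU}{T}=1.\qquad\blacksquare$$

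## 3. The Balanced Synchronization Algorithm

We first show that any choice of bits with $F_i^H$ close to $F_i^0$ gives a short schedule. Each machine independently applies the following rule.

**Dispatching rule:** An instance is *released* when its $H$-window begins. Whenever the machine is free and has a released instance that has not been started, it starts such an instance whose $H$-window ends first.

This is the classical earliest due date rule with release times. The next proof adapts its standard analysis (see Carlier (1982)).

**Proposition 3.1.** *Suppose that $|F_i^H(t)-F_i^0(t)|\le E$ for all $i$ and $t$, and that $w\ge2E+P$. Then the dispatching rule gives a feasible schedule with makespan at most $\hat C+BU+\mu w$.*

*Proof.* Let $a$ be an instance on machine $i$ whose $H$-window ends at $t_2$. Consider the longest sequence $S$ of instances that machine $i$ processes consecutively and without idle time, that ends with $a$, and whose windows all end by $t_2$. Let $t_0$ be its starting time and $t_1$ the earliest release time of its members.

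If $t_0=0$, or if the machine is idle just before $t_0$, then $t_1\ge t_0$. Otherwise, the instance processed just before $S$ has a window that ends after $t_2$. No member of $S$ had been released when that instance started. In both cases $t_0\le t_1+P$.

All windows of $S$ lie in $[t_1,t_2]$. By Proposition 2.1(C), the total processing time of $S$ is at most

$$F_i^H(t_2)-F_i^H(t_1)\le t_2-t_1+2E.$$

Thus $a$ ends by $t_2+2E+P\le t_2+w$. By Proposition 2.1(B), its successor is not released before that time, so the schedule is feasible. By Proposition 2.1(A), the makespan is at most $T+\mu w$. ■

To choose the bits we use two known theorems on a real matrix $A$.

- **Beck and Fiala (1981).** If every column has $\ell_1$-norm at most $L$, then there is a vector $\varepsilon$ of signs with $\|A\varepsilon\|_\infty\le2L$. For rational $A$, it can be found in deterministic polynomial time.
- **Guo et al. (2026a, 2026b).** If every column has Euclidean norm at most $L$, then there is a vector $\varepsilon$ of signs with $\|A\varepsilon\|_\infty\le\kappa L$, where $\kappa$ is an absolute constant. We take $\kappa=8272$, for which $\varepsilon$ can be found in deterministic polynomial time in the unit-cost real-RAM model. Karingula and Lovett (2026) give another proof of existence.

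*Version 1* of our algorithm uses the first theorem, and *Version 2* uses the second. Put $d(\ell)=\alpha\ell^\theta$, where

$$(\alpha,\theta)=(2,1)\ \text{ in Version 1},\qquad(\alpha,\theta)=(\kappa\sqrt\rho,\tfrac12)\ \text{ in Version 2}.$$

Let $\mathcal N=\sum_{r,o}n_{r,o}$ be the number of operation instances.

**Proposition 3.2.** *Let $1\le h\le H$. For any bits $\beta_1,\dots,\beta_{h-1}$, the bits of the $h$-blocks can be chosen so that*

$$|F_i^h(t)-F_i^{h-1}(t)|\le12\Lambda P\,d(\ell_h)\qquad\text{for all }i\text{ and }t.$$

*Proof.* Let $f_a$ be the continuous function that vanishes outside $W_{h-1}(a)$, equals $1/2$ at the midpoint of this window, and is linear on each half. Keeping the first half of the window raises the fraction of it that lies before $t$ by $f_a(t)$. Keeping the second half lowers that fraction by the same amount. Hence

$$F_i^h-F_i^{h-1}=\sum_{a\text{ on }i}\varepsilon_ap_af_a,\qquad\text{where }\varepsilon_a=1-2\beta_h(a).$$

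Split the instances of each machine into at most $\Lambda$ groups, as in the definition of $\Lambda$. Within a group, the window lengths $2^{1-h}T/(n_{r,o}+B)$ differ by a factor of at most two. They therefore lie in $[2\delta,4\delta]$ for some $\delta>0$ that depends on the group.

We expand the functions of a group in the Faber–Schauder system. The *coefficients of order $0$* of a function $f$ are its values on $\delta\mathbb Z$. For $j\ge1$ and $\eta=2^{-j}\delta$, the *coefficients of order $j$* are

$$f(x)-\tfrac12\big(f(x-\eta)+f(x+\eta)\big),\qquad x\text{ an odd multiple of }\eta.$$

Let $L_jf$ be the piecewise linear interpolant of $f$ on $2^{-j}\delta\mathbb Z$, and let $L_{-1}f=0$. Then $\|L_jf-L_{j-1}f\|_\infty$ is the largest absolute value of a coefficient of order $j$.

We claim that the absolute values of the order $j$ coefficients of $f_a$ sum to at most $2^{-j}$. Let $\omega\in[2\delta,4\delta]$ be the length of the window.

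For $j=0$, at most two even multiples of $\delta$ lie in the interior of the window. A single value of $f_a$ is at most $1/2$, and two such values sum to at most $(\omega-2\delta)/\omega\le1/2$. The same holds for the odd multiples.

For $j\ge1$, the slope of $f_a$ has three jumps, of total size $4/\omega\le2/\delta$. A jump affects at most one coefficient of order $j$, because the intervals $(x-\eta,x+\eta)$ are disjoint. Its effect is at most $\eta/2$ times its size. The sum is thus at most $\eta/\delta=2^{-j}$, which proves the claim.

Put $j^*=\lceil\log_2(2\mathcal N)\rceil$. Since $L_jf_a\to f_a$ uniformly, the claim gives $\|f_a-L_{j^*}f_a\|_\infty\le2^{-j^*}$.

Form a matrix with a row for each machine, group and coefficient of order $j\le j^*$. To instance $a$ assign the vector whose entries in the rows of its own group are $2^{j/2}p_a$ times the coefficients of $f_a$, and whose other entries are zero. Its $\ell_1$-norm is at most $\gamma P$, where $\gamma=\sum_{j\ge0}2^{-j/2}=2+\sqrt2$. Each $h$-block has one column, the sum of the vectors of its instances. Zero rows are omitted.

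Every column has $\ell_1$-norm at most $\gamma P\ell_h$. If its block has $k_i$ instances on machine $i$, its Euclidean norm is at most

$$\gamma P\Big(\sum_ik_i^2\Big)^{1/2}\le\gamma P\sqrt{\rho\ell_h}.$$

In either version, we obtain signs for the blocks such that every signed row sum is at most $\gamma Pd(\ell_h)$ in absolute value. For each group it follows that

$$\Big\|\sum_{a\text{ in the group}}\varepsilon_ap_af_a\Big\|_\infty\le\sum_{j=0}^{j^*}2^{-j/2}\gamma Pd(\ell_h)+\mathcal NP2^{-j^*}\le\gamma^2Pd(\ell_h)+\frac P2\le12Pd(\ell_h).$$

The last step uses $\gamma^2<11.7$ and $d(\ell_h)\ge2$. Adding over the groups of a machine completes the proof. ■

Short blocks are easier to balance, but they increase the delay $B$ in (2). The block lengths below make these two costs comparable in each round.

**The Balanced Synchronization Algorithm (BSA):**

**Initialization:** Set $Q=24\alpha\Lambda P$, $V=U/Q$ and $H=\max\{0,\lfloor\log_2V\rfloor\}$. For $1\le h\le H$, set

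$$x_h=(2^{-h}V)^{1/(1+\theta)}\ge1,\qquad\ell_h=\min\{\mu,\lfloor x_h\rfloor\}.$$

Set $w=P+Q\sum_{h=1}^H\ell_h^\theta$.

**Step 1:** For $h=1,\dots,H$, choose the bits of the $h$-blocks by Proposition 3.2.

**Step 2:** Apply the dispatching rule.

Let $C(BSA)$ be the resulting makespan.

**Theorem 3.3.** *BSA produces a feasible schedule for every instance.*

*(A) Version 1 satisfies*
$$C(BSA)\le\hat C+61\,O_{\max}\sqrt{\Lambda U_{\max}P_{\max}}.$$

*(B) For an absolute constant $c$, Version 2 satisfies*
$$C(BSA)\le\hat C+c\,O_{\max}\big(\rho\Lambda^2U_{\max}P_{\max}^2\big)^{1/3}.$$

*(C) Version 2 also satisfies*
$$C(BSA)\le\hat C+c\,\Lambda\rho^{1/2}O_{\max}^{3/2}P_{\max}\log_2\left(2+\frac{U_{\max}}{\rho^{1/2}O_{\max}^{3/2}P_{\max}}\right).$$

*Proof.* By Proposition 3.2, we may apply Proposition 3.1 with $E=12\Lambda P\sum_hd(\ell_h)$, for which $w=2E+P$. This proves feasibility and bounds the error by $BU+\mu w$.

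If $\ell_h=\mu$, the $h^{th}$ term of the sum defining $B$ vanishes. Round $h$ then contributes $\mu Q\mu^\theta$ to the error. If $\ell_h<\mu$, then $x_h<\mu$ and $x_h/2\le\ell_h\le x_h$. Since $2^{-h}U=Qx_h^{1+\theta}$, the contribution is then at most

$$\mu\big(Q\ell_h^\theta+2^{-h}U/\ell_h\big)\le3\mu Qx_h^\theta.$$

Moreover, $2^{-H}U\le Q\min\{V,2\}$. Therefore

$$\frac{C(BSA)-\hat C}{\mu}\le P+Q\min\{V,2\}+3Q\sum_{h=1}^H\min\{x_h,\mu\}^\theta.\tag{4}$$

In Version 1 we have $\sum_hx_h\le(1+\sqrt2)\sqrt V$, $\min\{V,2\}\le\sqrt{2V}$ and $Q\sqrt V=\sqrt{48\Lambda UP}$. As $P\le\sqrt{\Lambda UP}$, the right side of (4) is at most

$$\big(1+(3+4\sqrt2)\sqrt{48}\big)\sqrt{\Lambda UP}<61\sqrt{\Lambda UP}.$$

This proves (A).

In Version 2, $x_h^\theta=(2^{-h}V)^{1/3}$ and $\min\{V,2\}\le2V^{1/3}$. The right side of (4) is thus $P+O\big((Q^2U)^{1/3}\big)$, which gives (B).

Finally, at most $\max\{0,\log_2(V/\mu^{3/2})\}$ rounds of Version 2 have $x_h\ge\mu$. The terms of the other rounds form a geometric series with sum $O(\sqrt\mu)$. Hence the right side of (4) is $O\big(Q\sqrt\mu\log_2(2+V/\mu^{3/2})\big)$. Since $V\le U/(P\sqrt\rho)$, this gives (C). ■

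None of the three error terms depends on the number of machines, and none changes when the multiplicities are scaled by a common factor. For a comparison with LPSA, take unit processing times and equal multiplicities. Its error $O_{\max}U_{\max}$ is then replaced by $O(O_{\max}U_{\max}^{1/2})$ in general, and by $O(O_{\max}U_{\max}^{1/3})$ for non-reentrant routes. Running both algorithms and keeping the shorter schedule also retains the earlier guarantee.

**Theorem 3.4.** *Version 1 runs in deterministic time polynomial in $\mathcal N$ and the input length. The same holds for Version 2 in the unit-cost real-RAM model.*

*Proof.* There are at most $\log_2(U/P)\le\log_2\max_i|\sigma_i|$ rounds. Each $f_a$ has at most four nonzero coefficients of any order, and they are located from the ends and the midpoint of its window. The matrix of a round therefore has at most $\mathcal N$ columns and $O(\mathcal N\log(2\mathcal N))$ nonzero entries. In Version 1 these entries are rationals of polynomial length. The signs are found by the cited algorithms, and Step 2 needs only sorting and a priority queue. ■

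## 4. Lower Bounds

We now show that the exponents of $U_{\max}$ in Theorem 3.3(A) and (B) cannot be reduced. In our examples every machine is a bottleneck. A short schedule must then keep little work in process and deliver work to the machines at a steady rate. The following matrix makes these two requirements incompatible.

A *step* is a matrix that has the entry $1$ in the first $y$ rows of one column and zeros elsewhere, or the negative of such a matrix. We call $y\ge1$ its *endpoint*.

**Proposition 4.1.** *There is an integer $K\ge128$ with the following property. For every positive integer $q$, with $M=Kq$, there is a matrix $\xi\in\{-1,1\}^{M\times q}$ such that*

$$\sum_{x=1}^M\Big|\sum_{r=1}^q\xi_{x,r}\big(z_{x,r}-\tfrac12\big)\Big|\ge q^{3/2}$$

*for every $M\times q$ matrix $z$ that is a sum of at most $3q$ steps.*

*Proof.* We choose the entries of $\xi$ independently and uniformly, and use a standard chaining argument.

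Consider a collection of at most $3q$ steps with sum $z$, of which $m_r$ lie in column $r$. For $j\ge0$, round each endpoint in column $r$ up to a multiple of $M/(2^jm_r)$. A step with a real endpoint $y$ is supported on the rows $x\le y$. Let $z^{(j)}$ be the sum of the rounded steps. It is an integer matrix, and it equals $z$ for large $j$.

There are $\binom{4q}{q}\le2^{4q}$ choices of $(m_r)$. The rounded steps in column $r$ form a multiset of size $m_r$ from $2^{j+1}m_r$ types. The number of such multisets is at most $\big(e(2^{j+1}+1)\big)^{m_r}\le2^{(j+4)m_r}$. Hence there are at most $2^{(3j+16)q}$ rounded collections at level $j$.

The collection at level $j+1$ determines the one at level $j$. So $Y=z^{(j)}-z^{(j+1)}$ takes at most $2^{(3j+19)q}\le2^{(j+1)M}$ values. Between the two levels, a step in column $r$ changes in at most $M/(2^jm_r)$ rows, because its original endpoint is an integer. The triangle inequality in each column gives

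$$\sum_{x,r}Y_{x,r}^2\le\sum_{r:\,m_r>0}m_r^2\frac{M}{2^jm_r}\le3qM2^{-j}.$$

Put $\eta_j=\sqrt{6(j+2)2^{-j}}$. For fixed $Y$ and $\varepsilon\in\{-1,1\}^M$, Hoeffding's inequality gives

$$\Pr\Big(\sum_{x,r}\varepsilon_x\xi_{x,r}Y_{x,r}>\eta_jM\sqrt q\Big)\le e^{-(j+2)M}.$$

Take a union bound over $\varepsilon$, $Y$ and $j$. Except with probability at most $\sum_{j\ge0}(2/e)^{(j+2)M}<1/2$, all collections and all $j$ satisfy

$$\sum_x\Big|\sum_r\xi_{x,r}\big(z^{(j)}_{x,r}-z^{(j+1)}_{x,r}\big)\Big|\le\eta_jM\sqrt q.\tag{5}$$

Fix an absolute constant $j_0$ with $\sum_{j\ge j_0}\eta_j\le1/128$. For a fixed $z^{(j_0)}$, the variables $Z_x=\sum_r\xi_{x,r}(z^{(j_0)}_{x,r}-\frac12)$ are independent. They satisfy $\mathbb EZ_x^2\ge q/4$ and $\mathbb EZ_x^4\le3(\mathbb EZ_x^2)^2$. By the Paley–Zygmund inequality, $|Z_x|\ge\sqrt q/4$ with probability at least $3/16$. By Hoeffding's inequality, this happens in at least $M/16$ rows, except with probability at most $e^{-M/32}$. In that case

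$$\sum_x|Z_x|\ge M\sqrt q/64.\tag{6}$$

Choose $K\ge128$ with $2^{3j_0+16}e^{-K/32}<1/2$. Then (6) holds for all $z^{(j_0)}$ simultaneously with probability greater than $1/2$. Some $\xi$ therefore satisfies both (5) and (6). For this $\xi$, the sum in the statement is at least $M\sqrt q\,(\frac1{64}-\frac1{128})\ge q^{3/2}$. ■

**The construction.** Given positive integers $\rho,k,b,N$, put

$$q=k^2,\qquad M=Kq,\qquad U=2\rho^2k^3,$$

and take $\xi$ from Proposition 4.1. Every class has $N$ jobs, and there are no intermediate inventories. A *cell* is a set of $2M$ *test machines*, labeled $(x,1)$ and $(x,-1)$ for $1\le x\le M$.

*Probe classes.* There are $2\rho k$ families. Each family has $q$ probe classes and $b$ cells of its own. All families share one *entry machine* and one *exit machine*. A job of the $r^{th}$ class of a family starts with $\rho$ unit operations on the entry machine. It then passes through the cells of its family in order. In each cell, for $x=1,\dots,M$, it has $\rho$ consecutive unit operations on machine $(x,\xi_{x,r})$. It ends with $\rho$ unit operations on the exit machine.

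Let $\lambda_y$ be the number of probe operation types on test machine $y$. Note that $\lambda_y\le\rho q\le U/2$.

*Line classes.* Divide the families into $2k$ sets of $\rho$ families each. Arrange the $2\rho bM$ test machines of each set in a *line*, in any order. Insert a new *clock machine* before every test machine, and one more at the end of the line. Each line has $U$ classes, which visit all of its machines in order. Their processing time is $1$ on a clock machine and $p_y=1-\lambda_y/U$ on test machine $y$.

On every machine, the operation types have total processing time exactly $U$. Thus

$$\hat C=NU,\quad U_{\max}=U,\quad P_{\max}=1,\quad\Lambda=1,\quad O_{\max}=4K\rho bk^2+1,$$

and no route has more than $\rho$ operations on one machine. The number $m$ of machines does not depend on $N$. Integer processing times can be obtained by scaling.

**Theorem 4.2.** *For every $N\ge m$, this instance satisfies $C^*\ge\hat C+bU/7$.*

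*Proof.* Consider a schedule with makespan $\hat C+G$. Every machine is idle for exactly $G$ time units. By any time $t\le\hat C$, it has therefore done between $t-G$ and $t$ units of work.

Split $[0,\hat C]$ into $2N$ intervals of length $U/2$. In one of them, say $[t,t']$, the idle times $\iota_y$ of all machines $y$ sum to at most $mG/(2N)\le G$.

*The test machines receive probe work steadily.* For a machine $y$ on a line, let $c_y(s)$ be the number of line jobs that it has processed by time $s$, counted fractionally. This quantity is nonincreasing along the line. It drops by at most $G$ from the first machine to the last, since both are clocks. For a test machine $y$ preceded by clock $y^-$, put $g_y=c_{y^-}-c_y\ge0$. Then $\sum_yg_y(s)\le G$ on each line, for $s\in\{t,t'\}$.

Let $\Delta_y$ be the probe work done on $y$ during $[t,t']$, minus $\lambda_y/2$. Since $c_{y^-}(t')-c_{y^-}(t)=U/2-\iota_{y^-}$ and $(1-p_y)U=\lambda_y$, we get

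$$\Delta_y=\frac U2-\iota_y-p_y\big(c_y(t')-c_y(t)\big)-\frac{\lambda_y}2=-\iota_y+p_y\big(\iota_{y^-}+g_y(t')-g_y(t)\big).$$

Summing over the test machines of all $2k$ lines gives

$$\sum_y|\Delta_y|\le G+4kG\le5kG.\tag{7}$$

*Few probe jobs are in process.* Say that a probe job is *inside* a cell if it has received some, but not all, of its processing there. At each of the times $t$ and $t'$, the entry machine has done at most $G$ more work than the exit machine. Every probe job contributes a nonnegative amount to this difference, and a job inside a cell contributes $\rho$. A job is inside at most one cell at a time.

For a cell $X$, let $J_X$ be the number of probe jobs inside it at $t$ plus the number inside it at $t'$. Then $\sum_XJ_X\le2G/\rho$. Put

$$\Psi_X=\sum_{y\in X}|\Delta_y|+\rho kJ_X.$$

By (7), $\sum_X\Psi_X\le7kG$. There are $2\rho kb$ cells. It therefore suffices to show that $\Psi_X\ge\rho k^3$ for every cell, as this gives $G\ge2\rho^2k^3b/7=bU/7$.

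*Each cell has a large $\Psi_X$.* Suppose that $\Psi_X<\rho k^3$. In particular, $J_X<q$. Let $z_{x,r}$ be the number of jobs of the $r^{th}$ class of the family that complete their last operation on machine $(x,\xi_{x,r})$ of $X$ during $(t,t']$.

At a fixed time, the positions $x$ that a job has completed form an initial segment of $\{1,\dots,M\}$. The segment is empty or full unless the job is inside $X$. Hence

$$\sum_r\sum_{x<M}|z_{x,r}-z_{x+1,r}|\le J_X<q.\tag{8}$$

A job inside $X$ has at most one partly completed position, on which it has received at most $\rho$ units of work. Also, $\lambda_{(x,\varepsilon)}=\rho\,|\{r:\xi_{x,r}=\varepsilon\}|$. It follows that

$$\sum_x\sum_{\varepsilon=\pm1}\Big|\sum_{r:\,\xi_{x,r}=\varepsilon}\big(z_{x,r}-\tfrac12\big)\Big|\le\frac1\rho\sum_{y\in X}|\Delta_y|+J_X\le\frac{\Psi_X}{\rho}<k^3.\tag{9}$$

By (9), some row $x$ satisfies $|\sum_r(z_{x,r}-\frac12)|<k^3/M\le q/2$, and so $\sum_rz_{x,r}\le q$. By (8), $\sum_rz_{M,r}\le2q$. Write each column of $z$ in terms of its last entry, which is nonnegative, and its successive differences. This expresses $z$ as a sum of at most $3q$ steps. Proposition 4.1 and the triangle inequality now show that the left side of (9) is at least $q^{3/2}=k^3$, a contradiction. ■

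Some definitions of a jobshop forbid consecutive operations on one machine. To meet this requirement, separate such operations by unit operations on new machines. This changes none of $\hat C$, $U_{\max}$, $P_{\max}$, $\Lambda$ and $O_{\max}$, and it cannot reduce $C^*$.

Let $\Gamma(\mu,u,\rho)$ be the supremum of $(C^*-\hat C)/P_{\max}$ over the instances with $\Lambda=1$, $O_{\max}\le\mu$ and $U_{\max}\le uP_{\max}$ in which no route has more than $\rho$ operations on one machine.

**Corollary 4.3.** *Let $\mu\ge2$ and $1\le\rho\le\mu$ be integers, let $u\ge1$, and put*

$$\varphi=\min\big\{u^{1/2},\ (\rho u)^{1/3},\ (\rho\mu)^{1/2}\big\}.$$

*For absolute constants $c_1,c_2>0$,*

$$c_1\mu\varphi\le\Gamma(\mu,u,\rho)\le c_2\,\mu\varphi\log_2\Big(2+\frac{u}{\rho^{1/2}\mu^{3/2}}\Big).$$

*In particular,*

$$\Gamma(\mu,u,\mu)=\Theta(\mu u^{1/2})\ \text{ for }u\le\mu^2,\qquad\Gamma(\mu,u,1)=\Theta(\mu u^{1/3})\ \text{ for }u\le\mu^{3/2}.$$

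*Proof.* The upper bound follows by taking the best of the three bounds in Theorem 3.3.

For the lower bound, put $\psi=\varphi/(5K)$. If $\psi<1$, take a single class with $\mu$ unit operations on distinct machines. Its gap is $\mu-1\ge\mu\varphi/(10K)$.

If $\psi\ge1$, apply Theorem 4.2 with $\rho'$ in place of $\rho$, where

$$\rho'=\min\{\rho,\lfloor\psi\rfloor\},\qquad k=\lfloor\psi/\rho'\rfloor,\qquad b=\Big\lfloor\frac{\mu}{5K\rho'k^2}\Big\rfloor.$$

Then $\psi/2\le\rho'k\le\psi$. If $\rho'=\rho$, we have $U\le2\psi^3/\rho\le u$ and $5K\rho'k^2\le5K\psi^2/\rho\le\mu$. Otherwise $k=1$, and we have $U\le2\psi^2\le u$ and $5K\rho'k^2\le\varphi\le\mu$. In both cases $b\ge1$, $O_{\max}\le\mu$ and $U_{\max}\le u$. The gap is at least

$$\frac{bU}7\ge\frac{\mu}{10K\rho'k^2}\cdot\frac{2\rho'^2k^3}{7}=\frac{\mu\rho'k}{35K}\ge\frac{\mu\varphi}{350K^2}.\qquad\blacksquare$$

## 5. Conclusions

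When the multiplicities on each machine are within a factor of two, the cost of passing from a fluid solution to a discrete schedule is $O(O_{\max}\sqrt{U_{\max}P_{\max}})$. This order is attained whenever $U_{\max}\le O_{\max}^2P_{\max}$. At the end of that range, the gap is quadratic in the route length and persists however large the common multiplicity becomes. The lower bounds concern the distance from the congestion; they are not statements about hardness of approximation.

Two questions remain. First, we do not know whether the dependence on $\Lambda$ is necessary. It can cancel the asymptotic gain over LPSA only if the ratio of two multiplicities on one machine is exponential in $U_{\max}/P_{\max}$. Second, a logarithmic factor separates the bounds of Corollary 4.3 when $U_{\max}$ is very large relative to the route length. We have not optimized the constants or tested BSA numerically.
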